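\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\BL}{\mathbb{L}}
\newcommand{\BM}{\mathbb{M}}
\newcommand{\BR}{\mathbb{R}}
\def\qed{\hfill $\Box$ \vskip 5pt}

\begin{document}

\title{A pathwise inequality for the moment convergence of $Z$-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negri and Nishiyama (2012) stated a moment convergence theorem for $Z$-estimators whose components may have different, random rates. We derive it from one inequality that holds at each sample point. The inequality needs only the scalar mean value theorem and the weighted arithmetic--geometric mean inequality. Under their condition [M1] this gives the theorem in full, with one hypothesis relaxed. Under their alternative condition [M2] the statement is false in every dimension $d\geq2$. We give a counterexample, and prove corrected versions from the same inequality.
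\end{abstract}

\section{Introduction}

This note gives a short proof of Theorem 2.2 of Negri and Nishiyama (2012), their main result on moment convergence. The other theme of that paper, testing for a change point, is not treated. We first recall the problem and the work on it, and then say exactly what is proved.

\subsection{The problem and earlier work}

To fix ideas, take independent observations $X_1,\dots,X_n$ with density $f(\cdot;\theta_0)$, and let $\widehat{\theta}_n$ be a zero of the gradient of
\[
\BL_n(\theta)=\sum_{k=1}^n\log f(X_k;\theta).
\]
Asymptotic normality alone does not give the limit of the rescaled mean squared error $nE[\|\widehat{\theta}_n-\theta_0\|^2]$. For such purposes one needs the convergence of $E[\psi(\sqrt{n}(\widehat{\theta}_n-\theta_0))]$ for continuous functions $\psi$ such that
\begin{equation}\label{growth}
|\psi(x)|\leq C(1+\|x\|)^q,\quad \forall x\in\BR^d,
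\end{equation}
with constants $C,q>0$. The task is thus to bound a moment of order $p>q$ of the rescaled error.

The classical route, due to Ibragimov and Has'minskii (1981), goes through a large deviation inequality for the likelihood ratio field. Yoshida (2011) proved a general inequality of polynomial type for this purpose, and Yoshida (2021) gave a simplified account based on it. Recently Nguyen (2026) used the compactness of the parameter space to avoid such an inequality in diffusion models. Negri and Nishiyama (2012) work directly with the estimating equation, in an abstract setting. They rewrite it as a matrix fixed point equation for the rescaled error, take $L_p$-norms, compare two rescalings of the error, and solve an inequality that has the unknown moment on both sides. (That part of their paper later appeared as Negri and Nishiyama (2017). All our comments refer to the text of 2012.)

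We keep their idea of splitting the rate matrix as $R_n^{1-\gamma}R_n^{\gamma}$ and using the boundedness of the parameter space. We combine it with the standard step of strongly convex estimation, in which the increment of the gradient is paired with the error; see, for instance, Section 3.1 of Li {\em et al.} (2015). The use of deterministic inequalities for smooth estimators is developed by Kuchibhotla (2018). The bounds in these two papers apply when the curvature of the random criterion is itself under control. Here only the limit of the Hessian is non-degenerate. We pay for the difference by one explicit additive term, so that no exceptional event has to be estimated.

\subsection{Outline of the results}

The theorem of Negri and Nishiyama offers a choice between two conditions on the limit Hessian: uniform negative definiteness, [M1], or uniform invertibility, [M2].

Section \ref{M1} contains the whole proof under [M1]. Under [M2] the original statement cannot be proved, because it fails for every $d\geq2$ (Section \ref{A}). Section \ref{M2} shows that it is true for $d=1$, and that it is true for all $d$ if the rates diverge and the limit Hessian is definite at the true value. The latter case includes both applications of the theorem in the original paper. Section \ref{B} deals with a misprint in the last clause of the original statement.

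\subsection{Notations}

Throughout, $\Theta\subset\BR^d$ is open and convex with finite diameter $D$, and $\theta_0\in\Theta$. For a vector or a matrix, $\|\cdot\|$ is the square root of the sum of the squared entries. A matrix is {\em definite} if it is symmetric and its eigenvalues are all positive or all negative. Such a matrix $A$ satisfies
\begin{equation}\label{definite}
\|x\|^2\leq\|A^{-1}\|\,|x^\top Ax|,\quad\forall x\in\BR^d.
\end{equation}
We write $A\leq B$ if $x^\top Ax\leq x^\top Bx$ for all $x$. The norm of $L_r=L_r(P)$ is $\|\cdot\|_{L_r}$, and real random variables $\xi_n$ are {\em asymptotically $L_r$-bounded} if $\limsup_n\|\xi_n\|_{L_r}<\infty$. Suprema that appear in moment conditions are understood to be measurable.

\section{Moment convergence under [M1]}\label{M1}

For each $n$, let $\BL_n$ be a real random function of class $C^2$ on $\Theta$, with gradient $\dot{\BL}_n$ and Hessian $\ddot{\BL}_n$. The rate matrix $R_n$ is diagonal with positive diagonal entries, and may be random. Put
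\[
Z_n(\theta)=R_n^{-1}\dot{\BL}_n(\theta)\quad\mbox{and}\quad
\ddot{\BM}_n(\theta)=R_n^{-1}\ddot{\BL}_n(\theta)R_n^{-1}.
\]
These are $R_n\dot{\BM}_n(\theta)$ and $\ddot{\BM}_n(\theta)$ in the notation of Negri and Nishiyama. Given a constant $\gamma\in(0,1]$ and random matrices $\ddot{M}(\theta)$, $\theta\in\Theta$, put
\[
\Delta_n=\sup_{\theta\in\Theta}\|R_n^\gamma(\ddot{\BM}_n(\theta)-\ddot{M}(\theta))\|.
\]
Fix $p\geq1$, $a\in[1,\infty)$ and $b\in(1,\infty]$ with $\frac1a+\frac1b=1$, and let $\widehat{\theta}_n$ be $\Theta$-valued random vectors. The conditions are as follows.

\vskip 5pt
[Z] The sequences $\|Z_n(\theta_0)\|$, $\|Z_n(\widehat{\theta}_n)\|$ and $\Delta_n^{1/\gamma}$ are asymptotically $L_{pa}$-bounded.

\vskip 5pt
[M1] There is a random matrix $J$ such that, almost surely, $J$ is positive definite and $\ddot{M}(\theta)\leq-J$ for all $\theta\in\Theta$. Moreover, $\|J^{-1}\|\in L_{pb/\gamma}$.

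\begin{theorem}\label{main}
Under [Z] and [M1], the sequence $\|R_n(\widehat{\theta}_n-\theta_0)\|$ is asymptotically $L_p$-bounded. If in addition $R_n(\widehat{\theta}_n-\theta_0)$ converges in distribution to $G$, then for every continuous $\psi$ satisfying (\ref{growth}) with $q\in(0,p)$, the variable $\psi(G)$ is integrable and
\[
\lim_{n\to\infty}E[\psi(R_n(\widehat{\theta}_n-\theta_0))]=E[\psi(G)].
\]
\end{theorem}

{\bf Remark.} The original theorem requires $E[\Delta_n^{pa/\gamma}]\to0$, whereas [Z] requires only a bound. This makes the choice $\gamma=1$ available for i.i.d.\ data, where the central limit theorem usually prevents $\Delta_n$ from tending to zero. The case $(a,b)=(1,\infty)$ is the last clause of the original theorem.

\vskip 10pt
The theorem follows by integrating the next inequality, in which $n$ and the sample point are fixed.

\begin{lemma}\label{pathwise}
Let $\theta\in\Theta$, $h=\theta-\theta_0$ and $x=R_nh$. Suppose that a number $K>0$ and a unit vector $v$ satisfy
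\begin{equation}\label{direction}
\|x\|\leq K\,|x^\top\ddot{M}(\vartheta)v|,\quad\forall\vartheta\in\Theta.
\end{equation}
Then
\begin{equation}\label{key}
\|R_n(\theta-\theta_0)\|\leq\frac{K}{\gamma}\|Z_n(\theta)-Z_n(\theta_0)\|+D\,(K\Delta_n)^{1/\gamma}.
\end{equation}
\end{lemma}

{\it Proof of Lemma \ref{pathwise}.}
We may assume that $\rho=(K\Delta_n)^{1/\gamma}$ is finite. Since $\ddot{\BM}_n$ is symmetric, the real function $t\mapsto v^\top Z_n(\theta_0+th)$ has derivative $x^\top\ddot{\BM}_n(\theta_0+th)v$ on $[0,1]$. By the mean value theorem there is $\vartheta\in\Theta$ with
\[
v^\top(Z_n(\theta)-Z_n(\theta_0))
=x^\top\ddot{M}(\vartheta)v
+(R_n^{1-\gamma}h)^\top R_n^{\gamma}(\ddot{\BM}_n(\vartheta)-\ddot{M}(\vartheta))v.
\]
Hence, by (\ref{direction}),
\begin{equation}\label{first}
\|x\|\leq K\|Z_n(\theta)-Z_n(\theta_0)\|+\|\rho^\gamma R_n^{1-\gamma}h\|.
\end{equation}
Each diagonal entry $r$ of $R_n$ satisfies $\rho^\gamma r^{1-\gamma}\leq\gamma\rho+(1-\gamma)r$, by the weighted arithmetic--geometric mean inequality. Therefore
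\[
\|\rho^\gamma R_n^{1-\gamma}h\|\leq\|\gamma\rho h+(1-\gamma)x\|\leq\gamma\rho D+(1-\gamma)\|x\|.
\]
Insert this in (\ref{first}), subtract $(1-\gamma)\|x\|$ and divide by $\gamma$.
\qed

\vskip 10pt
{\it Proof of Theorem \ref{main}.}
Put $K=\|J^{-1}\|$. By (\ref{definite}) and [M1], almost surely,
\[
\|x\|^2\leq Kx^\top Jx\leq K|x^\top\ddot{M}(\vartheta)x|,\quad\forall x\in\BR^d,\ \forall\vartheta\in\Theta.
\]
So (\ref{direction}) holds with $v=x/\|x\|$, or with any unit vector if $x=0$. Thus (\ref{key}) holds almost surely at $\theta=\widehat{\theta}_n$. Writing $x_n=R_n(\widehat{\theta}_n-\theta_0)$ and $S_n=\|Z_n(\widehat{\theta}_n)\|+\|Z_n(\theta_0)\|$, we take $L_p$-norms and use H\"older's inequality to get
\[
(E[\|x_n\|^p])^{1/p}\leq\frac1\gamma\|K\|_{L_{pb}}\|S_n\|_{L_{pa}}
+D\,\|K^{1/\gamma}\|_{L_{pb}}\|\Delta_n^{1/\gamma}\|_{L_{pa}}.
\]
Since $K\in L_{pb/\gamma}\subset L_{pb}$, the first claim follows from [Z].

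By (\ref{growth}), the variables $\psi(x_n)$ are then bounded in $L_{p/q}$ from some index on, and hence uniformly integrable from that index on. They converge in distribution to $\psi(G)$. These two properties imply that the limit is integrable and that the means converge (Billingsley (1999), Theorem 3.5).
\qed

\vskip 10pt
{\bf Remark.} The subtraction in the lemma takes place between real numbers, so we never need to know beforehand that $E[\|x_n\|^p]$ is finite. No measurable choice of $v$ or $\vartheta$ is needed, as neither occurs in (\ref{key}).

The scalar argument also removes two steps of the original proof that are not valid in general for $d\geq2$. One is the use of a single intermediate point for all components of $Z_n$. The other is the inequality $\|x\|\leq\|J^{-1}Ax\|$ for $A=-\ddot{M}(\vartheta)\geq J$. It fails for
\[
J=\begin{pmatrix}1&0\\0&5\end{pmatrix},\quad
A=\begin{pmatrix}2&1\\1&6\end{pmatrix},\quad
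x=\begin{pmatrix}-1\\2\end{pmatrix},
\]
where $\|J^{-1}Ax\|=11/5<\sqrt5=\|x\|$.

\section{Moment convergence under [M2]}\label{M2}

We keep the setting of Section \ref{M1}. The alternative condition of Negri and Nishiyama is the following.

\vskip 5pt
[M2] Almost surely all the matrices $\ddot{M}(\theta)$ are invertible, and
\[
\sup_{\theta\in\Theta}\|\ddot{M}(\theta)^{-1}\|\in L_{pb/\gamma}.
\]

This condition does not exclude a second root far from $\theta_0$, as Section \ref{A} shows. Each of the following three supplements repairs it.

\begin{theorem}\label{second}
The conclusions of Theorem \ref{main} hold under [Z], [M2] and any one of the following conditions.

(i) Almost surely, every $\ddot{M}(\theta)$ is definite. This is automatic if $d=1$.

(ii) The matrix $\ddot{M}(\theta_0)$ is almost surely definite, and $\|R_n^{-1}\|\to0$ in probability.

(iii) Condition [M2] extends to the convex hull ${\cal C}$ of $\{\ddot{M}(\theta):\theta\in\Theta\}$. That is, almost surely all $A\in{\cal C}$ are invertible, and $\sup_{A\in{\cal C}}\|A^{-1}\|\in L_{pb/\gamma}$.
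\end{theorem}

{\bf Remark.} In the two diffusion models to which Negri and Nishiyama (2012, Sections 4.1 and 5.1) apply their theorem, the rates diverge and $-\ddot{M}(\theta_0)$ is a non-negative definite information matrix. Under [M2] this matrix is invertible, so (ii) holds without any further assumption.

\vskip 10pt
{\it Proof.}
The proof of Theorem \ref{main} used [M1] only to find $K\in L_{pb/\gamma}$ such that, almost surely, every $x\neq0$ has a unit vector $v$ satisfying (\ref{direction}). We find $K$ and $v$ in each case.

(i) By (\ref{definite}), take $K=\sup_\theta\|\ddot{M}(\theta)^{-1}\|$ and $v=x/\|x\|$.

(ii) We have $\sup_\theta\|\ddot{\BM}_n(\theta)-\ddot{M}(\theta)\|\leq\|R_n^{-\gamma}\|\Delta_n$. The right side tends to zero in probability, and hence almost surely along a subsequence. So $\ddot{M}(\cdot)$ is almost surely continuous and symmetric. Its ordered eigenvalues are continuous and do not vanish on the connected set $\Theta$, so they keep the signs they have at $\theta_0$. Thus (i) applies.

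(iii) We use a separation argument as in the inverse function theorem of Clarke (1976). Take $K=\sup_{A\in{\cal C}}\|A^{-1}\|$. Every point of the convex set $\{A^\top x:A\in{\cal C}\}$ has norm at least $\|x\|/K$. Let $w$ be the point of least norm in its closure, so that $y^\top w\geq\|w\|^2$ for all $y$ in the set. With $v=w/\|w\|$ we get $x^\top\ddot{M}(\vartheta)v\geq\|w\|\geq\|x\|/K$ for all $\vartheta\in\Theta$.
\qed

\section{Example A: Condition [M2] alone is not sufficient}\label{A}

The example rests on the familiar fact that the complex exponential is locally invertible but not injective. Let $d\geq2$ and $\Theta=(-1,1)\times(-1,7)\times(-1,1)^{d-2}$, and write $\theta=(s,t,z_1,\dots,z_{d-2})^\top$. For any signs $\varepsilon_i\in\{-1,1\}$, put
\[
F(\theta)=e^s\cos t-s+\frac12\sum_{i=1}^{d-2}\varepsilon_iz_i^2,
\qquad\BL_n=nF,\qquad R_n=\sqrt{n}I_d.
\]
Let $\ddot{M}$ be the Hessian of $F$, so that $\Delta_n=0$. It is block diagonal, with blocks
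\[
e^s\begin{pmatrix}\cos t&-\sin t\\-\sin t&-\cos t\end{pmatrix},\quad\varepsilon_1,\ \dots,\ \varepsilon_{d-2}.
\]
The first block has eigenvalues $\pm e^s$. Hence $\|\ddot{M}(\theta)^{-1}\|\leq e\sqrt{d}$ on $\Theta$, and [M2] holds for all exponents.

The gradient of $F$ vanishes at $\theta_0=0$ and at $\theta_1=(0,2\pi,0,\dots,0)^\top\in\Theta$. Let $U$ be uniform on $(0,1)$. Put $\widehat{\theta}_n=\theta_1$ if $U\leq1/\log(n+2)$, and $\widehat{\theta}_n=\theta_0$ otherwise. Then $Z_n(\theta_0)=Z_n(\widehat{\theta}_n)=0$, so every hypothesis of the original theorem holds, and $R_n(\widehat{\theta}_n-\theta_0)\to0$ in probability. Nevertheless,
\[
E[\|R_n(\widehat{\theta}_n-\theta_0)\|^q]=\frac{(2\pi\sqrt{n})^q}{\log(n+2)}\to\infty,\quad\forall q>0.
\]
Both conclusions of the theorem therefore fail.

By the choice of the $\varepsilon_i$, the matrix $\ddot{M}(\theta_0)$ can be given any non-degenerate indefinite signature. So, for diverging rates, the signatures of $\ddot{M}(\theta_0)$ for which [Z] and [M2] suffice are exactly the two covered by Theorem \ref{second} (ii).

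\section{Example B: The case $a=1$}\label{B}

As printed, the last clause of the original theorem allows $a=1$ under [M1] when $\|J\|^{-1}$ is bounded. We have read this as $\|J^{-1}\|$, which is the quantity that enters H\"older's inequality in the original proof. The literal reading is false, as we now check.

Let $\Theta=(-1,1)^2$, $\theta=(s,t)^\top$, $\theta_0=0$ and $R_n=\sqrt{n}I_2$. Given $b<\infty$, put $c=\gamma/(2pb)$. With $U$ uniform on $(0,1)$, define
\[
J=\begin{pmatrix}1&0\\0&U^c\end{pmatrix},\qquad
\BL_n(\theta)=\sqrt{n}\,U^{c-1/p}\,t-\frac n2\theta^\top J\theta,\qquad\ddot{M}(\theta)=-J.
\]
Then $\Delta_n=0$, $\|J\|^{-1}\leq1$ and $\|J^{-1}\|\in L_{pb/\gamma}$. Let $\widehat{\theta}_n=(0,n^{-1/2}U^{-1/p})^\top$ if $U>n^{-p/2}$, and $\widehat{\theta}_n=0$ otherwise. We have
\[
\|Z_n(\widehat{\theta}_n)\|\leq\|Z_n(\theta_0)\|=U^{c-1/p}\in L_p,
\]
so [Z] holds with $a=1$. However, $E[\|R_n(\widehat{\theta}_n-\theta_0)\|^p]=\frac p2\log n\to\infty$.

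\section*{References}

\begin{description}
\item Billingsley, P. (1999). {\em Convergence of Probability Measures}, 2nd ed. Wiley, New York.

\item Clarke, F.H. (1976). On the inverse function theorem. {\em Pacific J. Math.} {\bf 64}, 97--102.

\item Ibragimov, I.A. and Has'minskii, R.Z. (1981). {\em Statistical Estimation: Asymptotic Theory}. Springer, New York.

\item Kuchibhotla, A.K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

\item Li, Y.-H., Hsieh, Y.-P., Zerbib, N. and Cevher, V. (2015). A geometric view on constrained M-estimators. arXiv:1506.08163.

\item Negri, I. and Nishiyama, Y. (2012). Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv:1206.6961.

\item Negri, I. and Nishiyama, Y. (2017). Moment convergence of $Z$-estimators. {\em Stat. Inference Stoch. Process.} {\bf 20}, 387--397.

\item Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

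\item Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. {\em Ann. Inst. Statist. Math.} {\bf 63}, 431--479.

\item Yoshida, N. (2021). Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460.
\end{description}

\end{document}
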